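# The Exact Trade-off Between Bits and Rounds for Regularized Split Equality Problems in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** Two agents, each of whom knows one side of a system of split equality problems, wish to solve its Tikhonov regularization. We determine the smallest worst-case error that they can reach by exchanging $Rd$ bits in $r$ rounds, where $d$ is the number of scalar coupling equations. For normalized data and $d\to\infty$, this error is given by an explicit formula, up to a factor depending only on the regularization parameter $\alpha$. The agents share random bits, local computation is free, and the messages are arbitrary. With unrestricted interaction, each binary digit of accuracy costs asymptotically $1+(1+\alpha)/\sqrt{\alpha(2+\alpha)}$ bits per equation. A randomly quantized Peaceman–Rachford method attains the whole trade-off. The same law holds for minimizing a sum of two smooth strongly convex functions.

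**Keywords** Hilbert space · Split equality problem · Regularization · Communication complexity · Quasinilpotent operator

**Mathematics Subject Classification** 47H05 · 68Q11 · 90C25 · 94A34

## 1 Introduction

Let $H_1$, $H_2$, $H$ be real Hilbert spaces. Given closed convex sets $C\subset H_1$, $Q\subset H_2$ and bounded linear operators $A$, $B$ with values in $H$, the *split equality problem* of Moudafi [18] asks for $x\in C$ and $y\in Q$ with $Ax=By$. It arose from games and domain decomposition [3, 4], where $x$ and $y$ belong to different players or subdomains.

Tuyen [23] considered the system

$$x\in\bigcap_{i=1}^N C_i,\qquad y\in\bigcap_{i=1}^N Q_i,\qquad A_ix-B_iy=b_i,\quad i=1,\dots,N. \tag{1.1}$$

Write $A=(A_i)$, $B=(B_i)$ and $b=(b_i)$, all with values in $H^N$. Since (1.1) may be ill-posed, he replaced it by

$$\begin{aligned}\sum_{i=1}^N(I-P_{C_i})x+\alpha Sx+A^*(Ax-By-b)&=0,\\ \sum_{i=1}^N(I-P_{Q_i})y+\alpha Ty-B^*(Ax-By-b)&=0,\end{aligned}\tag{1.2}$$

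where $S$ and $T$ are strongly monotone, hemicontinuous and bounded on bounded sets. He proved that, if (1.1) is solvable, the solution $(x_\alpha,y_\alpha)$ of (1.2) converges strongly to a solution of (1.1) as $\alpha\to0$. He also gave an explicit method in which the two sides need only pass vectors of $H^N$ to each other. This raises the question of how much they must exchange, and how often, under the best possible method.

The question goes back to Tsitsiklis and Luo [22], who proved a lower bound of order $d\log(1/\varepsilon)$ bits for minimizing a sum of two convex functions on $\mathbb R^d$. Alistarh and Korhonen [1] treated randomized methods and many machines, and left open the dependence on the condition number $\kappa$. Arjevani and Shamir [2] showed that order $\sqrt\kappa\log(1/\varepsilon)$ rounds are needed under a structural assumption on the method, and asked for multi-round bounds without it. Other work concerns linear algebra with about $d^2$ bits [9, 24], matrix–vector queries [7], and accelerated methods with compressed messages [13]. Sharp relations between message length and convergence speed are known for quantized gradient methods in which one worker knows the whole objective [14]. Exact interactive rates are known for problems that decompose into independent coordinates [6, 16], which (1.2) does not.

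In this paper we answer the question for (1.2), with normalized data and shared randomness, as $d=\dim H^N\to\infty$. Put

$$\kappa=1+\frac2\alpha,\qquad \rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}. \tag{1.3}$$

For $R>0$ and $r\in\mathbb N$, let $q\in(\rho^2,1)$ solve

$$\frac{q(q-\rho^2)}{1-\rho^2q}=4^{-R/r},\qquad\text{and put}\qquad \mathcal E(R,r)=q^{r/2},\qquad \mathcal E(R,\infty)=2^{-(1-\rho^2)R/2}. \tag{1.4}$$

We prove that the optimal error with $Rd$ bits and $r$ rounds is $\mathcal E(R,r)$, up to a factor depending only on $\alpha$ (Theorem 3.1). This identifies the best convergence speed for every message length. For example, as $\alpha\to0$, one bit per equation and round allows exactly $3/5$ of the speed available with long messages, and two bits allow $15/17$. It also shows that no method is asymptotically optimal in both bits and rounds.

In Section 4 we obtain the same law for two smooth strongly convex functions. For a pair of coupled contractions, with unrestricted interaction and a common output, we find the limiting error with no constant factor at all.

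The lower bound has two steps. For random inputs, the conditional means left by any protocol form an asymptotically quasinilpotent operator. A sharp determinant inequality for such operators then converts bits into accuracy.

## 2 Preliminaries

We write $\|Z\|$ for the operator norm, $\|Z\|_2$ for the Hilbert–Schmidt norm, and $\langle M,Z\rangle=\operatorname{tr}M^*Z$. A *$\rho$-contraction* is a $\rho$-Lipschitz mapping. All functions of random data are assumed measurable.

**Definition 2.1** In a *deterministic protocol*, two agents with private inputs send bits one at a time. The *transcript*, that is, the string sent so far, determines who speaks next and when to stop. Each bit, and each agent's final output, is an arbitrary function of the transcript and of that agent's input. A *round* is a maximal run of bits from one agent. An *$(n,r)$-protocol*, $r\in\mathbb N\cup\{\infty\}$, is a random choice, independent of the inputs and known to both agents, of a deterministic protocol with at most $n$ bits and $r$ rounds.

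The inputs that produce a given transcript form a product set. Hence independent inputs remain independent given the transcript, and a message of one agent does not change the conditional law of the other's input.

Fix $\rho\in(0,1)$. For $|t|<2\ln(1/\rho)$, put

$$\psi(t)=\ln\frac{1-\rho^2e^{-t}}{e^{-t}-\rho^2},\qquad g(t)=t+\psi(t).$$

Then (1.4) reads $-2\ln\mathcal E(R,r)=r\,g^{-1}\big((R\ln4)/r\big)$.

**Lemma 2.2**

i) *The function $\psi$ is increasing, and convex for $t\ge0$. Moreover, $\psi(t)+\psi(t')\ge2\psi((t+t')/2)$ whenever $t+t'\ge0$.*

ii) *$\mathcal E(R,r)$ decreases to $\mathcal E(R,\infty)$ as $r\to\infty$, and $\mathcal E(R,r+2)\ge\rho^2\mathcal E(R,r)$.*

*Proof* The derivative
$$\psi'(t)=\frac{1-\rho^4}{1+\rho^4-2\rho^2\cosh t}$$
is positive, even and increasing in $|t|$. So for $m\ge0$ the function $h\mapsto\psi(m+h)+\psi(m-h)$ is nondecreasing for $h\ge0$. This gives i). The function $g^{-1}$ is concave on $[0,\infty)$, with $g(0)=0$ and $g'(0)=2/(1-\rho^2)$. This gives the first claim of ii). The second holds because $q$ increases with $r$ and exceeds $\rho^2$. □

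For a compact operator $Z$ with $\|Z\|\le1$ and singular values $s_i$, define

$$J(Z)=-\ln\det(I-Z^*Z)=-\sum_i\ln(1-s_i^2)\in[0,\infty].$$

The functional $J$ is lower semicontinuous in operator norm. It is continuous in Hilbert–Schmidt norm at Hilbert–Schmidt operators with $\|Z\|<1$. On matrices it is convex, since $Z\mapsto I-Z^*Z$ is operator concave and $\ln\det$ is concave and increasing.

**Lemma 2.3** *Let $Z$ be compact and self-adjoint with $\|Z\|<1$. If $Z$ maps a closed subspace $\mathcal H$ into $\mathcal H^\perp$, then $J(Z)\ge2J(Z|_{\mathcal H})$.*

*Proof* Let $Z\phi_i=s_i\chi_i$ be a singular value decomposition of $Z|_{\mathcal H}$. The vectors $(\phi_i\pm\chi_i)/\sqrt2$ are orthonormal, and their Rayleigh quotients have the form $c_i\pm s_i$. The function $h(t)=-\ln(1-t^2)$ is nonnegative, even and convex. By Jensen's inequality,
$$J(Z)=\operatorname{tr}h(Z)\ge\sum_i\big(h(s_i+c_i)+h(s_i-c_i)\big)\ge2\sum_ih(s_i).\qquad\square$$

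For even $d$, a *random reflection* is $U=I-2A$, where $A$ is the orthogonal projection onto a uniformly random subspace of $\mathbb R^d$ of dimension $d/2$. Note that $\mathbb EU=0$. We use two standard facts.

First, concentration of measure on $SO(d)$ [17, Chap. 5], applied to the $2\|M\|_2$-Lipschitz function $O\mapsto\langle M,OU_0O^*\rangle$ with $U_0$ a fixed reflection, gives an absolute constant $c_0$ such that

$$\mathbb E\exp\langle M,U\rangle\le\exp(c_0\|M\|_2^2/d)\quad\text{for all }M. \tag{2.1}$$

Second, for $k\le d/2$, a $k\times k$ compression of $A$ has a matrix beta distribution [19, Sect. 3.3]. Equivalently, the compression $Z$ of $U$ has density proportional to $\det(I-Z^2)^\nu$ on the symmetric matrices of norm less than one, where $\nu=d/4-(k+1)/2$.

**Lemma 2.4** *Let $\bar U$ be the conditional mean of a random reflection on an event of probability $p>0$. Then*

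i) *$\|\bar U\|_2^2\le(4c_0/d)\ln(1/p)$;*

ii) *for every orthogonal projection $P$ of rank $k$,*
$$J(P\bar UP)\le\frac{4+o(1)}{d}\ln\frac1p+o(1),$$
*where the terms $o(1)$ depend only on $k$ and $d$, and vanish as $d\to\infty$.*

*Proof* Jensen's inequality and (2.1) give $\langle M,\bar U\rangle\le\ln(1/p)+c_0\|M\|_2^2/d$. Taking $M=d\bar U/(2c_0)$ proves i). By convexity of $J$,
$$e^{\nu J(P\bar UP)}\le\frac1p\,\mathbb E\det(I-Z^2)^{-\nu}=\frac1p\cdot\frac{\int dZ}{\int\det(I-Z^2)^\nu\,dZ}.$$
The last ratio is $e^{o(d)}$, because $\det(I-Z^2)$ is continuous and equals $1$ at $Z=0$. □

## 3 Main Results

Fix $\alpha>0$, and define $\kappa$ and $\rho$ by (1.3). Let $\mathcal P_d$ be the class of problems (1.2) for which:

- (1.1) is solvable and $H^N=\mathbb R^d$;
- $S$ and $T$ are hemicontinuous and $1$-strongly monotone;
- $\|A\|$, $\|B\|$, $\|b\|$ and $\|(x_\alpha,y_\alpha)\|$ are at most $1$.

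The spaces $H_1$ and $H_2$ are arbitrary. Agent 1 knows $A$, $S$ and the sets $C_i$, and outputs $\hat x$. Agent 2 knows $B$, $T$ and the sets $Q_i$, and outputs $\hat y$. Both know $b$ and $\alpha$. The error is $\mathrm{err}=\|(\hat x,\hat y)-(x_\alpha,y_\alpha)\|$.

**Theorem 3.1** *There is a constant $K$, depending only on $\alpha$, such that the following hold for all $R>0$ and $r\in\mathbb N\cup\{\infty\}$.*

i) *For all $d\ge d_0(\alpha,R,r)$, some $(Rd,r)$-protocol satisfies $(\mathbb E\,\mathrm{err}^2)^{1/2}\le K\mathcal E(R,r)$ on every problem in $\mathcal P_d$.*

ii) *There is a random problem in $\mathcal P_d$, with $N=1$, $C_1=H_1$, $Q_1=H_2$ and $S$, $T$ the identity mappings, such that*
$$\sup_{(Rd,r)\text{-protocols}}\mathbb P\big(\mathrm{err}\le\mathcal E(R,r)/K\big)\to0\quad\text{as }d\to\infty.$$

**Remark 3.2** Let $n(d,\varepsilon)$ be the least number of bits that gives error at most $\varepsilon\in(0,1)$ with probability $2/3$ throughout $\mathcal P_d$. By the case $r=\infty$ and Markov's inequality, the upper and lower limits of $n(d,\varepsilon)/d$ as $d\to\infty$ are both

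$$\frac{2}{1-\rho^2}\log_2\frac1\varepsilon+O_\alpha(1)=\Big(1+\frac{1+\alpha}{\sqrt{\alpha(2+\alpha)}}\Big)\log_2\frac1\varepsilon+O_\alpha(1).$$

If instead $R=\ell r$ with $\ell$ fixed, and $r\to\infty$ after $d\to\infty$, the optimal convergence factor per round is exactly $\sqrt q$. It tends to $\rho$ as $\ell\to\infty$. Expanding (1.4) at $\rho=1$ gives
$$\frac{\ln\sqrt q}{\ln\rho}\to\frac{4^\ell-1}{4^\ell+1}\quad\text{as }\alpha\to0.$$
When $q=e^{-t}$, one binary digit of accuracy costs $g(t)/t$ bits per equation. This cost increases strictly from $2/(1-\rho^2)$ to infinity as $\sqrt q$ decreases from $1$ to $\rho$.

### 3.1 Quantized Iterative Method

We first reduce (1.2) to a pair of equations

$$v=\Phi_1(u),\qquad u=\Phi_2(v),\qquad u,v\in\mathbb R^d, \tag{3.1}$$

where $\Phi_i$ is a $\rho$-contraction known to agent $i$. This is the Peaceman–Rachford splitting [15] of the dual problem, and the factor $\rho$ is the familiar one (see [10]).

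The mappings $F=\sum_i(I-P_{C_i})+\alpha S$ and $G=\sum_i(I-P_{Q_i})+\alpha T$ are hemicontinuous and $\alpha$-strongly monotone. By the Browder–Minty theorem they are bijective. Put $\beta=2/\sqrt\kappa$ and

$$x(z)=F^{-1}(-A^*z),\quad y(z)=G^{-1}(B^*z),\quad M_1z=\tfrac12z-Ax(z),\quad M_2z=\tfrac12z+By(z).$$

The mappings $x(\cdot)$ and $y(\cdot)$ are $1/\alpha$-Lipschitz. The vector $z_\alpha=Ax_\alpha-By_\alpha-b$ satisfies $x(z_\alpha)=x_\alpha$, $y(z_\alpha)=y_\alpha$ and $M_1z_\alpha+M_2z_\alpha=-b$.

**Lemma 3.3** *The mappings $\Phi_i=(I-\beta M_i)(I+\beta M_i)^{-1}-\beta b$ are $\rho$-contractions. The solution of (3.1) is*
$$u^*=(I+\beta M_1)z_\alpha,\qquad v^*=(I+\beta M_2)z_\alpha.$$

*Proof* Let $\Delta$ denote the difference of values at two points. Strong monotonicity of $F$ gives $\langle\Delta z,-A\Delta x\rangle\ge\alpha\|\Delta x\|^2\ge\alpha\|A\Delta x\|^2$, and similarly for $G$. Since $1/\alpha=(\kappa-1)/2$, it follows that

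$$\|\Delta M_i\|^2+\frac\kappa4\|\Delta z\|^2\le\frac{\kappa+1}2\langle\Delta M_i,\Delta z\rangle. \tag{3.2}$$

Thus $M_i$ is monotone and Lipschitz, so $(I+\beta M_i)^{-1}$ exists and is nonexpansive. Expanding squares shows that (3.2) is equivalent to $\|\Delta z-\beta\Delta M_i\|\le\rho\|\Delta z+\beta\Delta M_i\|$. Finally, $\Phi_1(u^*)=z_\alpha-\beta(M_1z_\alpha+b)=v^*$, and likewise $\Phi_2(v^*)=u^*$. □

We now give a method for (3.1) with $r<\infty$ rounds, using random spherical codes as in [21]. For each round the agents share a fresh list of $2^k$ independent uniform unit vectors. Let $\mu$ be the expected value of their largest inner product with a fixed unit vector.

Start from $p_{-1}=p_0=0$. In round $j$, let $i=1$ if $j$ is odd and $i=2$ otherwise. Agent $i$ computes
$$h_j=\Phi_i(p_{j-1})-p_{j-2}.$$
It sends $s_j=\lfloor d\|h_j\|\rfloor/d$ and the index of the list vector $c_j$ having the largest inner product with $h_j$. Both agents then set

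$$p_j=p_{j-2}+\mu s_jc_j. \tag{3.3}$$

Let $\hat u$ be the last iterate of even index and $\hat v$ the last one of odd index.

**Proposition 3.4** *Fix $R$, $r<\infty$ and $D>0$. For large $d$ and a suitable $k$, the method (3.3) is an $(Rd,r)$-protocol. As $d\to\infty$, it satisfies*
$$\mathbb E\|(\hat u,\hat v)-(u^*,v^*)\|^2\le\min\{2\rho^{-2},4^{R/r}\}\,D^2\,\mathcal E(R,r)^2+o(1),$$
*uniformly over all pairs of $\rho$-contractions with $\|(u^*,v^*)\|\le D$.*

*Proof* Let $\delta_j=p_j-u^*$ for even $j$ and $\delta_j=p_j-v^*$ for odd $j$. Then $\|\delta_{j-2}+h_j\|\le\rho\|\delta_{j-1}\|$. By induction $\|\delta_j\|\le3^jD$ for $j\ge0$. So $s_j$ takes $O(\log d)$ bits, and we may choose $k=Rd/r-O(\log d)$.

For a unit vector $e$ and $t\in(0,1)$, the cap $\{c:\langle c,e\rangle\ge t\}$ has normalized measure $(1-t^2)^{d/2+o(d)}$. Hence $\mu^2\to1-\theta$, where $\theta=4^{-R/r}$.

Put $\tilde h_j=s_jh_j/\|h_j\|$, or $\tilde h_j=0$ if $h_j=0$. By rotation invariance, the conditional mean of $s_jc_j$ given the past is $\mu\tilde h_j$. The conditional mean of $\|\delta_j\|^2$ is therefore
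$$\|\delta_{j-2}\|^2+2\mu^2\langle\delta_{j-2},\tilde h_j\rangle+\mu^2\|\tilde h_j\|^2=(1-\mu^2)\|\delta_{j-2}\|^2+\mu^2\|\delta_{j-2}+\tilde h_j\|^2.$$
Thus $E_j=\mathbb E\|\delta_j\|^2$ satisfies
$$E_j\le\theta E_{j-2}+(1-\theta)\rho^2E_{j-1}+o(1).$$

Equation (1.4) says that $q^2=\theta+(1-\theta)\rho^2q$. By induction $E_j\le q^jD^2+o(1)$, which gives the factor $2\rho^{-2}$. Moreover,
$$E_j+\frac\theta qE_{j-1}\le q\Big(E_{j-1}+\frac\theta qE_{j-2}\Big)+o(1).$$
Since $\theta\le\theta/q\le1$ and $E_{-1}+E_0\le D^2$, this gives the factor $1/\theta$. □

*Proof of Theorem 3.1 i)* On $\mathcal P_d$ we have $\|z_\alpha\|\le3$ and $\|(u^*,v^*)\|\le12$. The agents run (3.3) and output
$$\hat x=x\big((I+\beta M_1)^{-1}\hat u\big),\qquad\hat y=y\big((I+\beta M_2)^{-1}\hat v\big).$$
Then $\mathrm{err}\le\alpha^{-1}\|(\hat u,\hat v)-(u^*,v^*)\|$, and Proposition 3.4 applies. If $r=\infty$, use a finite $r'$ with $\mathcal E(R,r')\le2\mathcal E(R,\infty)$. □

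### 3.2 A Determinant Inequality

The next proposition finds the recursion of the preceding proof inside an arbitrary quasinilpotent operator that exchanges two spaces. Passing through triangular forms is classical for Volterra operators [11].

**Proposition 3.5** *Let $\mathcal H_i=\mathbb Ce_i\oplus\mathcal M_i$, $i=0,1$, be separable Hilbert spaces with $\|e_i\|=1$. Let $Y$ be a compact operator on $\mathcal H_0\oplus\mathcal H_1$ such that*
$$Y\mathcal H_0\subset\mathcal M_1,\qquad Y\mathcal H_1\subset\mathcal M_0,\qquad\|Y\|<1,\qquad J(Y)\le R\ln4.$$
*Suppose either that the spaces are finite-dimensional and $Y^{m-1}=0$, or that $Y$ has spectral radius zero and $m=\infty$. Then*

$$\|(I-\rho Y)^{-1}(e_0+e_1)\|^2\le\frac{2}{1-\rho^2}\big(1-\rho^2\mathcal E(R,m)^2\big). \tag{3.4}$$

*Proof* **Step 1. A triangular form.** Let $m<\infty$. Put
$$\mathcal L_{-1}=\mathcal H_1,\quad\mathcal L_0=\mathcal H_0,\quad\mathcal L_1=\mathcal M_1,\quad\mathcal L_j=Y^{j-2}\mathcal M_0\quad(j\ge2).$$
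Then $\mathcal L_{j+2}\subset\mathcal L_j$, $Y\mathcal L_j\subset\mathcal L_{j+1}$, and $\mathcal L_j=0$ for $j>m$. The spaces $\mathcal K_j=\mathcal L_j\ominus\mathcal L_{j+2}$, $-1\le j\le m$, form an orthogonal decomposition, with $\mathcal K_{-1}=\mathbb Ce_1$ and $\mathcal K_0=\mathbb Ce_0$. For $j\ge1$, the operator $Y_j=P_{\mathcal K_j}Y$ vanishes on $\mathcal K_i$ unless $j-i$ is positive and odd.

Let $G_0=I$ and $G_j=G_{j-1}-Y_j^*Y_j$. Then $G_m=I-Y^*Y$, so $0<G_j\le G_{j-1}$. Put $\theta_j=\det G_j/\det G_{j-1}$. The eigenvalues of $G_{j-1}^{-1/2}G_jG_{j-1}^{-1/2}$ lie in $(0,1]$ and have product $\theta_j$. Hence

$$G_j\ge\theta_jG_{j-1},\qquad J(Y)=\sum_{j=1}^m\ln(1/\theta_j). \tag{3.5}$$

**Step 2. The recursion.** Let $w=(I-\rho Y)^{-1}(e_0+e_1)$ and $w_j=P_{\mathcal K_j}w$. Then $w_{-1}=e_1$, $w_0=e_0$, and $w_j=\rho Y_jw$ for $j\ge1$. Define
$$E_{-1}=E_0=\frac1{1-\rho^2},\qquad E_j=E_{j-2}-\|Y_jw\|^2,$$
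$$a_j=E_{j-1}-\rho^2E_j,\qquad c_j=E_j-\rho^2E_{j-1}.$$

For $1\le j\le m+1$, let $\xi_j=w_{j-1}+w_{j-3}+\cdots$. This vector is nonzero, and
$$\|\xi_j\|^2=1+\rho^2(E_0-E_{j-1})=E_0-\rho^2E_{j-1}.$$
For $i\le j$, the vector $Y_i\xi_j$ equals $Y_iw$ if $j-i$ is even, and is zero otherwise. Therefore
$$\langle G_{j-1}\xi_j,\xi_j\rangle=a_{j-1},\qquad\langle G_j\xi_j,\xi_j\rangle=c_j.$$

It follows that $a_j,c_j>0$ for $0\le j\le m$, with $a_0=c_0=1$. Also $E_j=(c_j+\rho^2a_j)/(1-\rho^4)>0$. By (3.5), $c_j\ge\theta_ja_{j-1}$.

**Step 3. Convexity.** Put $t_j=\ln(E_{j-1}/E_j)$. Then $\psi(t_j)=\ln(a_j/c_j)$, and $t_{j-1}+t_j\ge0$ for $j\ge1$. By (3.5), Lemma 2.2 i) and Jensen's inequality,

$$\begin{aligned}J(Y)\ge\sum_{j=1}^m\ln\frac{a_{j-1}}{c_j}&=\sum_{j=1}^m\frac{\psi(t_{j-1})+\psi(t_j)}2-\frac12\ln(a_mc_m)\\&\ge m\,\psi\Big(\frac1m\ln\frac{E_0}{\sqrt{E_{m-1}E_m}}\Big)-\ln\sqrt{a_mc_m}.\end{aligned}$$

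Define $\Lambda\ge0$ by
$$e^{-\Lambda}=\frac{E_{m-1}+E_m}{2E_0}=\frac{a_m+c_m}2.$$
Replacing both geometric means by arithmetic means gives $R\ln4\ge m\,g(\Lambda/m)$. Thus $e^{-\Lambda}\ge\mathcal E(R,m)^2$. Since
$$\|w\|^2=\|\xi_m\|^2+\|\xi_{m+1}\|^2=2E_0(1-\rho^2e^{-\Lambda}),$$
we obtain (3.4).

**Step 4. The case $m=\infty$.** The operator $Y$ is Hilbert–Schmidt, because $\|Y\|_2^2\le J(Y)$. Adding summands on which $Y=0$, we may assume that both $\mathcal M_i$ are infinite-dimensional. Let $Y^{(k)}$ be the compression of $Y$ to the span of $e_0$, $e_1$ and the first $k$ vectors of an orthonormal basis of each $\mathcal M_i$. Then $Y^{(k)}\to Y$ in norm, so the spectral radius $\delta_k$ of $Y^{(k)}$ tends to zero.

Consider the two $k\times k$ blocks of $Y^{(k)}$ acting between $\mathcal M_0$ and $\mathcal M_1$. By the periodic Schur decomposition [5], unitary changes of the two bases make both blocks upper triangular. Products of corresponding diagonal entries are eigenvalues of $(Y^{(k)})^2$. So one entry of each pair has modulus at most $\delta_k$, and we replace that entry by zero.

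The resulting operator $\tilde Y^{(k)}$ is nilpotent and has the same mapping properties as $Y$. It satisfies $\|\tilde Y^{(k)}-Y^{(k)}\|\le\delta_k$ and $\|\tilde Y^{(k)}\|_2\le\|Y\|_2$. Hence it converges to $Y$ in operator norm and weakly in the Hilbert–Schmidt class. The bound on its Hilbert–Schmidt norm makes the latter convergence strong, so $J(\tilde Y^{(k)})\to J(Y)$.

For any $R'>R$ and large $k$, the finite case and Lemma 2.2 ii) give (3.4) for $\tilde Y^{(k)}$ with $\mathcal E(R',\infty)$. Let $k\to\infty$ and then $R'\downarrow R$. □

### 3.3 Arbitrary Protocols

Let $d\to\infty$ through even integers. Agents 1 and 2 hold independent random reflections $U$ and $V$, and $e$ is a fixed unit vector. For each $d$, fix a deterministic protocol with $n=O(d)$ bits. By letting the last speaker send idle bits, we may assume that exactly $n$ bits are always sent.

We first *refine* the protocol so that conditional variances stay small. The device is related to low-entropy decompositions of measures [8] and to density restoration in lifting theorems [12]. Put $\tau=d^{-1/2}$. After each original bit of agent 1, repeat the following step as long as some $M$ with $\|M\|_2=1$ satisfies
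$$\operatorname{Var}(\langle M,U\rangle\mid\text{transcript})>\tau.$$
Such an $M$ is chosen as a function of the transcript. Agent 1 then announces which interval of a fixed grid of mesh $\sqrt\tau$ contains $\langle M,U\rangle$. Agent 2 acts in the same way with $V$. If $\lceil d^{3/4}\rceil$ extra messages have been sent and another is required, the protocol *aborts*.

Each extra message has $O(\log d)$ bits, so the refined protocol has at most $n'=n+o(d)$ bits. Let $\mathcal F_t$ be generated by its transcript after the $t$-th original bit and the extra messages following that bit. The filtration is constant after an abort. Put
$$U_t=\mathbb E[U\mid\mathcal F_t],\qquad V_t=\mathbb E[V\mid\mathcal F_t].$$
These are martingales of symmetric matrices of norm at most one. They start at zero, and only one of them moves at each step.

Let $p$ be the probability of the observed atom of $\mathcal F_n$. There are at most $2^{n'}$ atoms, and each is a product set. Together with Lemma 2.4 i), this gives

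$$\mathbb P\big(\log_2(1/p)>n'+s\big)\le2^{-s},\qquad\mathbb E\big(\|U_n\|_2^2+\|V_n\|_2^2\big)^2=O(1). \tag{3.6}$$

An extra message reduces the selected variance from more than $\tau$ to at most $\tau/4$. It therefore raises the squared Hilbert–Schmidt norm of the conditional mean by at least $3\tau/4$ on average. By (3.6), the expected number of extra messages is $O(d^{1/2})$. Hence the probability of an abort is $O(d^{-1/4})$.

On every atom of $\mathcal F_t$ without an abort, all the variances above are at most $\tau$. For $t=0$ and large $d$ this follows from (2.1). Summing over matrix entries, we obtain on such atoms

$$\mathbb E\big[\|\Gamma^*(U-U_t)\Gamma'\|_2^2\mid\mathcal F_t\big]\le\tau\|\Gamma\|_2^2\|\Gamma'\|_2^2 \tag{3.7}$$

for all $\mathcal F_t$-measurable matrices $\Gamma$, $\Gamma'$ with $d$ rows. The same holds for $V$.

A *word* $\pi(U,V)$ is a nonempty product in which the two letters alternate.

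**Lemma 3.6** *The following quantities tend to zero in probability:*

i) *$\langle e,\pi(U_n,V_n)e\rangle$ for each word $\pi$, and $\operatorname{tr}(U_nV_n)^j$ for each $j\ge2$;*

ii) *$\|\pi(U_n,V_n)e\|$ for each word of length $r+1$, if the protocols have at most $r<\infty$ rounds;*

iii) *$\langle\xi,\pi(U,V)e-\pi(U_n,V_n)e\rangle$ for each word $\pi$ and any $\mathcal F_n$-measurable vectors $\xi$ with $\|\xi\|\le1$.*

*Proof* i) Let $\Gamma_t=[V_t,e]$, a $d\times(d+1)$ matrix. At a step of agent 1, put
$$\Delta_t=U_t-U_{t-1},\qquad\omega_t=\|\Gamma_{t-1}^*\Delta_t\Gamma_{t-1}\|_2.$$
Define $\Delta_t$ and $\omega_t$ symmetrically at steps of agent 2, and as zero after an abort. We claim that

$$\mathbb E\sum_t\omega_t^2=O(\tau). \tag{3.8}$$

Consider the function
$$\Psi_t(\Gamma)=3\tau\|\Gamma\|_2^4-\mathbb E\big[\|\Gamma^*(U-U_t)\Gamma\|_2^2\mid\mathcal F_t\big].$$
Where (3.7) holds, $\Psi_t$ is nonnegative and convex. Indeed, in a direction $\Gamma'$, the second derivative of the first term is at least $12\tau\|\Gamma\|_2^2\|\Gamma'\|_2^2$. By (3.7) and the Cauchy–Schwarz inequality, that of the conditional expectation is at most $(8+4)\tau\|\Gamma\|_2^2\|\Gamma'\|_2^2$.

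At a step of agent 2 we have $\Psi_t=\Psi_{t-1}$. By Jensen's inequality, $\Psi_t(\Gamma_t)$ does not decrease in conditional mean. At a step of agent 1 we have $\Gamma_t=\Gamma_{t-1}$. By orthogonality of martingale increments, $\Psi_t(\Gamma_t)$ increases in conditional mean by $\mathbb E[\omega_t^2\mid\mathcal F_{t-1}]$. So the steps of agent 1 contribute at most $3\tau\,\mathbb E\|\Gamma_n\|_2^4=O(\tau)$ to (3.8). The claim follows by symmetry.

Now expand the increment at step $t$ of either expression in i) in powers of $\Delta_t$. Every occurrence of $\Delta_t$ has two neighbouring factors, each of which is $e$ or the mean of the silent agent. For the trace we read cyclically and use $j\ge2$. The product of these three factors has Hilbert–Schmidt norm at most $\omega_t$.

The terms containing $\Delta_t$ at least twice are therefore $O(\omega_t\|\Delta_t\|_2)$. Since $\mathbb E\sum_t\|\Delta_t\|_2^2=O(1)$, their sum over $t$ tends to zero in $L^1$ by (3.8).

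The terms linear in $\Delta_t$ are martingale differences of size
$$O\big((1+\|U_{t-1}\|_2+\|V_{t-1}\|_2)\,\omega_t\big).$$
Stop their sum when $\|U_t\|_2+\|V_t\|_2$ first exceeds $L$. The stopped sum tends to zero in $L^2$ by (3.8). Stopping occurs with probability $O(L^{-2})$ by Doob's inequality. Since $L$ is arbitrary and both expressions vanish at $t=0$, part i) follows.

ii) Let $\sigma\le\sigma'$ be stopping times between which only one agent speaks. Let $\xi$ be $\mathcal F_\sigma$-measurable with $\|\xi\|\le1$. If the speaker is agent 1, put $\Delta=U_{\sigma'}-U_\sigma$ and $\Gamma=[V_\sigma,e,\xi]$, and define them symmetrically otherwise. By (3.6) and (3.7),

$$\mathbb E\|\Gamma^*\Delta\Gamma\|_2^2\le\tau\,\mathbb E\|\Gamma\|_2^4\to0. \tag{3.9}$$

We show by induction that, after $i$ rounds, each word of length $i+1$ in the current means sends $e$ to a vector tending to zero in probability. This is clear for $i=0$.

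For the inductive step, consider a letter of the speaker that is not the leftmost letter. It has the silent agent's mean on its left, and that mean or $e$ on its right. By (3.9), it can be replaced by its value at the start of round $i$, with an error tending to zero. After these replacements we have a matrix of norm at most one, multiplying a word of length $i$ in the previous means applied to $e$. The induction hypothesis applies.

iii) Write $\pi(U,V)=Z_j\cdots Z_1$ and fix $\eta>0$. Prolong the protocol by $j$ messages. Starting from $e^{(0)}=e$, the owner of $Z_i$ announces a point $e^{(i)}$ of a fixed $\eta$-net of the unit sphere such that
$$\|Z_ie^{(i-1)}-e^{(i)}\|\le\eta.$$
This adds $O(d)$ bits. Refine the prolonged protocol by the same rule, which leaves its first $n$ steps unchanged. Let $U'$ and $V'$ be its final means.

Unless it aborts, the displayed inequalities hold throughout the final atom, and hence also for the means. So both $\pi(U,V)e$ and $\pi(U',V')e$ lie within $j\eta$ of $e^{(j)}$.

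During each added message, every changing letter in $\langle\xi,\pi e\rangle$ has both of its neighbours among the blocks of $\Gamma$ in (3.9). Thus $\langle\xi,\pi(U',V')e-\pi(U_n,V_n)e\rangle\to0$ in probability. Since $\eta$ is arbitrary, iii) follows. □

On $\mathbb R^d\times\mathbb R^d$, define

$$W(u,v)=(Vv,Uu),\qquad f=(e,e),\qquad w^*=(I-\rho W)^{-1}f=\sum_{j\ge0}\rho^jW^jf.$$

The operator $W$ is orthogonal. Lemma 3.6 iii), applied to the empty protocol, gives $\langle f,W^jf\rangle\to0$ in probability for $j\ge1$. Hence

$$\|w^*\|^2\to\frac2{1-\rho^2}\quad\text{in probability}. \tag{3.10}$$

**Proposition 3.7** *Suppose that the protocols have at most $(R+o(1))d$ bits and $r\in\mathbb N\cup\{\infty\}$ rounds. Let $\mathcal Z\subset\mathbb R^{2d}$ be an $\mathcal F_n$-measurable subspace whose dimension is bounded independently of $d$. Then, for every $\eta>0$, with probability tending to one,*
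$$\operatorname{dist}(w^*,\mathcal Z)^2\ge\frac{2\rho^2}{1-\rho^2}\,\mathcal E(R,r+2)^2-\eta.$$

*Proof* Let $X(u,v)=(V_nv,U_nu)$ and $w=(I-\rho X)^{-1}f$. Apply Lemma 3.6 iii) to the components of an orthonormal basis of $\mathcal Z$ and sum the Neumann series. This gives $P_{\mathcal Z}(w^*-w)\to0$ in probability. In view of (3.10), it suffices to show that for every $\eta>0$, with probability tending to one,

$$\|w\|^2\le\frac2{1-\rho^2}\big(1-\rho^2\mathcal E(R,r+2)^2\big)+\eta. \tag{3.11}$$

Suppose not. By (3.6), Lemma 3.6 and a diagonal argument, we can choose one atom for each $d$ in a subsequence so that:

- (3.11) fails;
- $\log_2(1/p)\le(R+o(1))d$;
- all quantities in Lemma 3.6 i), and in ii) if $r<\infty$, tend to zero.

Along these atoms, $\|U_n\|_2$ and $\|V_n\|_2$ are bounded, by Lemma 2.4 i).

Order the eigenvectors $\phi_i$ of $U_n$ and $\chi_i$ of $V_n$ by decreasing modulus of the eigenvalue. Orthonormalize the list $e,\phi_1,\chi_1,\phi_2,\chi_2,\dots$, omitting dependent vectors. Use the resulting basis to embed $\mathbb R^d$ in $\ell^2$. Each of the two operators is then within $O(k^{-1/2})$ of its compression to the first $2k+1$ coordinates. So a further subsequence converges in operator norm to self-adjoint Hilbert–Schmidt operators $U_\infty$, $V_\infty$.

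Each atom is a product of two events whose probabilities multiply to $p$. Lemma 2.4 ii) and lower semicontinuity, first for a fixed compression and then as its rank grows, yield

$$J(U_\infty)+J(V_\infty)\le2R\ln4. \tag{3.12}$$

In particular, both operators have norm less than one.

Norm convergence with bounded Hilbert–Schmidt norms implies convergence in the Schatten $4$-norm. Hence $\operatorname{tr}(U_\infty V_\infty)^j=0$ for all $j\ge2$. Let $\lambda_i$ be the nonzero eigenvalues of the trace class operator $U_\infty V_\infty$, with multiplicity. By Lidskii's trace theorem, the meromorphic function $\sum_i\lambda_i^2/(1-\zeta\lambda_i)$ vanishes near $\zeta=0$. It therefore has no poles, so there are no such eigenvalues. Consequently $X_\infty(u,v)=(V_\infty v,U_\infty u)$ has spectral radius zero.

Let $\mathcal M_0$ be the closed span of the vectors $\pi(U_\infty,V_\infty)e$ whose leftmost letter is $V_\infty$. Let $\mathcal M_1$ be the corresponding span for $U_\infty$. If two words $\pi$ and $\pi'$ have different leftmost letters, then $\pi^*\pi'$ is again a word. By Lemma 3.6 i), the spaces $\mathbb Re$, $\mathcal M_0$ and $\mathcal M_1$ are therefore mutually orthogonal.

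Put $\mathcal H_i=\mathbb Re\oplus\mathcal M_i$. Then
$$U_\infty\mathcal H_0\subset\mathcal M_1\subset\mathcal H_0^\perp,\qquad V_\infty\mathcal H_1\subset\mathcal M_0\subset\mathcal H_1^\perp.$$
Let $Y$ be the restriction of $X_\infty$ to the invariant subspace $\mathcal H_0\times\mathcal H_1$. It has spectral radius zero, and $J(Y)\le R\ln4$ by Lemma 2.3 and (3.12). If $r<\infty$, Lemma 3.6 ii) shows that this subspace is finite-dimensional and that $Y^{r+1}=0$.

Apply Proposition 3.5 to the complexification of $Y$, with $e_0=(e,0)$, $e_1=(0,e)$ and $m=r+2$. Since $w\to(I-\rho Y)^{-1}f$ along the chosen atoms, (3.4) contradicts the failure of (3.11). □

*Proof of Theorem 3.1 ii)* We may assume that $d$ is even, since otherwise we can leave one coordinate of $H$ unused. Take $H_1=H_2=H=\mathbb R^d$ and
$$A=\tfrac12(I-U),\qquad B=\tfrac12(I-V),\qquad b=-\gamma e,\qquad\gamma=\min\{1,\sqrt\alpha\}.$$
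The ranges of $A$ and $B$ span $\mathbb R^d$ almost surely, so (1.1) is solvable. The pair $(x_\alpha,y_\alpha)$ minimizes $\|Ax-By-b\|^2+\alpha\|(x,y)\|^2$, so its norm is at most $\gamma/\sqrt\alpha\le1$. Thus the problem lies in $\mathcal P_d$.

By (1.2), $x_\alpha$ and $y_\alpha$ lie in the ranges of $A$ and $B$, respectively, and

$$(1+\alpha)x_\alpha=A(y_\alpha+b),\qquad(1+\alpha)y_\alpha=B(x_\alpha-b). \tag{3.13}$$

Here $M_1=\frac12I+A/\alpha$ and $M_2=\frac12I+B/\alpha$. This gives $\Phi_1(u)=\rho Uu+\beta\gamma e$ and $\Phi_2(v)=\rho Vv+\beta\gamma e$, so $(u^*,v^*)=\beta\gamma w^*$. By Lemma 3.3, both components of $w^*$ are linear combinations of $x_\alpha$, $y_\alpha$ and $e$, with coefficients depending only on $\alpha$.

Suppose that, along a subsequence, some $(Rd,r)$-protocols achieve $\mathrm{err}\le\varepsilon$ with probability at least $p_0>0$. We call this event *success*. Fixing the shared randomness, we may assume that the protocols are deterministic. Projecting the outputs onto the unit balls, we may assume that $\|\hat x\|,\|\hat y\|\le1$.

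Refine the protocols. Call an atom of $\mathcal F_n$ *good* if it has no abort, satisfies $\log_2(1/p)\le(R+1)d$, and has conditional success probability at least $p_0/2$. For large $d$, the good atoms have total probability at least $p_0/3$.

Fix a good atom. On it, $\hat x$ is a function of $A$ and $\hat y$ is a function of $B$. Let $A'$, $B'$ be conditionally independent copies of $A$, $B$, with outputs $\hat x'$, $\hat y'$. Two applications of the Cauchy–Schwarz inequality show that all four pairs in $\{A,A'\}\times\{B,B'\}$ succeed with probability at least $(p_0/2)^4$. In that event, (3.13) gives

$$\|A(\hat y-\hat y')\|\le2(2+\alpha)\varepsilon,\qquad\|B(\hat x-\hat x')\|\le2(2+\alpha)\varepsilon. \tag{3.14}$$

Let $\mathcal Z_0$ be spanned by the eigenvectors of $U_n$ and $V_n$ with eigenvalue greater than $1/2$. Its dimension is bounded, by Lemma 2.4 i). The vector $h=\hat y-\hat y'$ is independent of $A$ and has norm at most $2$. So (3.7) shows that, with probability $1-o(1)$,
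$$2\|Ah\|^2=\langle(I-U)h,h\rangle=\langle(I-U_n)h,h\rangle+o(1)\ge\tfrac12\operatorname{dist}(h,\mathcal Z_0)^2-o(1).$$
The same argument applies to $\hat x-\hat x'$.

Put $\mathcal Z_1=\mathcal Z_0+\operatorname{span}\{e,\hat x',\hat y'\}$. By (3.14), with conditional probability at least $(p_0/2)^4-o(1)$, both $x_\alpha$ and $y_\alpha$ lie within $(9+4\alpha)\varepsilon+o(1)$ of $\mathcal Z_1$. On each good atom, fix a value of $(A',B')$ for which this probability bound still holds. Put $\mathcal Z=\mathcal Z_1\times\mathcal Z_1$ on good atoms and $\mathcal Z=\{0\}$ on the others.

The subspace $\mathcal Z$ is $\mathcal F_n$-measurable and has bounded dimension. With probability bounded away from zero, $\operatorname{dist}(w^*,\mathcal Z)\le K_1\varepsilon+o(1)$, where $K_1$ depends only on $\alpha$. Proposition 3.7 and Lemma 2.2 ii) now give
$$K_1\varepsilon\ge\rho\,\mathcal E(R,r+2)\ge\rho^3\mathcal E(R,r).$$
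Any $K>K_1\rho^{-3}$ therefore satisfies ii). □

## 4 Fixed Point and Minimization Problems

We first consider (3.1) in its own right, for any $\rho\in(0,1)$. Agent $i$ knows a $\rho$-contraction $\Phi_i$ of $\mathbb R^d$, and the solution satisfies $\|(u^*,v^*)\|\le1$. We require a *common* output $(\hat u,\hat v)$, determined by the transcript and the shared randomness. Let $\varepsilon_d(R)$ be the infimum, over such $(Rd,\infty)$-protocols, of the worst-case root mean square error.

**Theorem 4.1** *For every $\rho\in(0,1)$ and $R>0$,*
$$\lim_{d\to\infty}\varepsilon_d(R)=2^{-(1-\rho^2)R/2}.$$

*Proof* Proposition 3.4 gives $\limsup_d\varepsilon_d(R)\le2^{R/r}\mathcal E(R,r)$ for each finite $r$. Letting $r\to\infty$ proves the upper bound.

For the lower bound we may again take $d$ even. Choose $\gamma>0$ such that $\lambda:=2\gamma^2\rho^2/(1-\rho^2)<1$, and let
$$\Phi_1(u)=\rho U(u+\gamma e),\qquad\Phi_2(v)=\rho V(v+\gamma e).$$
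The solution is $\gamma(w^*-f)=\gamma\rho Ww^*$. By (3.10), its squared norm tends to $\lambda$ in probability. So the problem is admissible with probability tending to one.

Apply Proposition 3.7 with $\mathcal Z=\operatorname{span}\{f,(\hat u,\hat v)\}$. With probability tending to one, the squared error is at least $\lambda\,\mathcal E(R,\infty)^2-o(1)$. This holds for every sequence of deterministic protocols. It therefore holds uniformly over them, and also for their mixtures. Let $\lambda\uparrow1$. □

Describing a known point of the unit ball of $\mathbb R^{2d}$ to accuracy $\varepsilon$ takes asymptotically $2d\log_2(1/\varepsilon)$ bits. Theorem 4.1 says that finding it from two separately held contractions multiplies this cost by exactly $1/(1-\rho^2)$.

Finally, we turn to the minimization problem of [1, 2, 22]. Fix $\kappa>1$. Agent $i$ knows a $1$-strongly convex function $f_i$ on $\mathbb R^d$ with $\kappa$-Lipschitz gradient and $\|\nabla f_i(0)\|\le2$. Each agent outputs an approximation of the minimizer of $f_1+f_2$, and the error is the larger of the two distances to it.

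**Theorem 4.2** *Let $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. There is a constant $K$, depending only on $\kappa$, such that the following hold for all $R>0$ and $r\in\mathbb N\cup\{\infty\}$.*

i) *For all large $d$, some $(Rd,r)$-protocol has root mean square error at most $K\mathcal E(R,r)$ on every such pair of functions.*

ii) *On a suitable random pair of quadratic functions, the largest probability with which an $(Rd,r)$-protocol has error at most $\mathcal E(R,r)/K$ tends to zero as $d\to\infty$.*

*Proof* The mappings $M_i=\frac12\nabla f_i$ satisfy (3.2), by [20, Theorem 2.1.12]. So the proof of Lemma 3.3 applies, with $b=0$ and with the minimizer in place of $z_\alpha$. The pair $(u^*,v^*)$ is bounded in terms of $\kappa$. The agents run (3.3) and output $(I+\beta M_1)^{-1}\hat u$ and $(I+\beta M_2)^{-1}\hat v$. Proposition 3.4 gives i).

For ii), put $\alpha=2/(\kappa-1)$. Take $A$, $B$, $b$, $M_1$, $M_2$ from the proof of Theorem 3.1 ii), and let
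$$f_1(z)=\langle M_1z,z\rangle+2\langle b,z\rangle,\qquad f_2(z)=\langle M_2z,z\rangle.$$
These functions are admissible, and their sum is minimized at $z_\alpha$. From approximations $\hat z_1$, $\hat z_2$ within $\varepsilon$ of $z_\alpha$, the agents compute $\hat x=-A\hat z_1/\alpha$ and $\hat y=B\hat z_2/\alpha$ without communication. The resulting error in (1.2) is at most $\sqrt2\,\varepsilon/\alpha$, so Theorem 3.1 ii) applies. □

**Remark 4.3** In all our results $d\to\infty$ with the other parameters fixed, and the proof of the lower bound gives no explicit dimension threshold. Some restriction of this kind is necessary for linear problems, because for fixed $d$ and large $R$ an agent can send an accurate copy of its whole matrix. The method (3.3) uses exact local solves, shared randomness and lists of exponential size. We make no claim about its arithmetic cost, or about the optimal rate of deterministic protocols.

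## References

1. Alistarh, D., Korhonen, J.H.: Towards tight communication lower bounds for distributed optimisation. arXiv:2010.08222
2. Arjevani, Y., Shamir, O.: Communication complexity of distributed convex learning and optimization. Adv. Neural Inf. Process. Syst. **28** (2015)
3. Attouch, H., Bolte, J., Redont, P., Soubeyran, A.: Alternating proximal algorithms for weakly coupled convex minimization problems. Applications to dynamical games and PDE's. J. Convex Anal. **15**, 485–506 (2008)
4. Attouch, H., Cabot, A., Frankel, P., Peypouquet, J.: Alternating proximal algorithms for linearly constrained variational inequalities: application to domain decomposition for PDE's. Nonlinear Anal. **74**, 7455–7473 (2011)
5. Bojanczyk, A., Golub, G.H., Van Dooren, P.: The periodic Schur decomposition. Algorithms and applications. Proc. SPIE **1770**, 31–42 (1992)
6. Braverman, M., Garg, A., Pankratov, D., Weinstein, O.: From information to exact communication. In: Proc. STOC, pp. 151–160 (2013)
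7. Dereziński, M., Epperly, E.N., Meyer, R.A.: The matrix-vector complexity of $Ax=b$. arXiv:2602.04842 (2026)
8. Eldan, R.: Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. Probab. Theory Relat. Fields **176**, 737–755 (2020)
9. Ghadiri, M., Lee, Y.T., Padmanabhan, S., Swartworth, W., Woodruff, D.P., Ye, G.: Improving the bit complexity of communication for distributed convex optimization. In: Proc. STOC (2024)
10. Giselsson, P., Boyd, S.: Linear convergence and metric selection for Douglas–Rachford splitting and ADMM. IEEE Trans. Autom. Control **62**, 532–544 (2017)
11. Gohberg, I.C., Krein, M.G.: Theory and Applications of Volterra Operators in Hilbert Space. American Mathematical Society, Providence (1970)
12. Göös, M., Pitassi, T., Watson, T.: Query-to-communication lifting for BPP. In: Proc. FOCS (2017)
13. Li, Z., Kovalev, D., Qian, X., Richtárik, P.: Acceleration for compressed gradient descent in distributed and federated optimization. In: Proc. ICML (2020)
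14. Lin, C.-Y., Kostina, V., Hassibi, B.: Differentially quantized gradient methods. IEEE Trans. Inf. Theory **68**, 6078–6097 (2022)
15. Lions, P.-L., Mercier, B.: Splitting algorithms for the sum of two nonlinear operators. SIAM J. Numer. Anal. **16**, 964–979 (1979)
16. Ma, N., Ishwar, P.: Some results on distributed source coding for interactive function computation. IEEE Trans. Inf. Theory **57**, 6180–6195 (2011)
17. Meckes, E.S.: The Random Matrix Theory of the Classical Compact Groups. Cambridge University Press, Cambridge (2019)
18. Moudafi, A.: Alternating CQ-algorithms for convex feasibility and split fixed-point problems. J. Nonlinear Convex Anal. **15**, 809–818 (2014)
19. Muirhead, R.J.: Aspects of Multivariate Statistical Theory. Wiley, New York (1982)
20. Nesterov, Y.: Introductory Lectures on Convex Optimization. Kluwer, Boston (2004)
21. Sakrison, D.J.: A geometric treatment of the source encoding of a Gaussian random variable. IEEE Trans. Inf. Theory **14**, 481–486 (1968)
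22. Tsitsiklis, J.N., Luo, Z.-Q.: Communication complexity of convex optimization. J. Complex. **3**, 231–243 (1987)
23. Tuyen, T.M.: Regularization methods for the split equality problems in Hilbert spaces. Bull. Malays. Math. Sci. Soc. **46**, 44 (2023)
24. Vempala, S.S., Wang, R., Woodruff, D.P.: The communication complexity of optimization. In: Proc. SODA (2020)
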